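\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cP{\mathcal{P}}
\newcommand\cU{\mathcal{U}}
\newcommand\ud{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}
\newcommand\gst{\geq_{\mathrm{st}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Monotone boundaries and Skorokhod embedding]{Monotone stopping boundaries and Skorokhod embedding\\ for diffusions whose drift decreases in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

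\begin{document}

\begin{abstract}
We determine which laws can be obtained by stopping a one-dimensional diffusion, started from a given point, when the drift is non-increasing in time and the diffusion coefficient depends only on the state. We assume that the coefficients are Lipschitz in space and non-degenerate, and that on compact sets of states the drift is bounded uniformly in time. Target laws satisfy a moment condition and stopping times a matching uniform integrability condition. We prove that each target law is embedded by a Root barrier from exactly one starting point, and by a Rost barrier from exactly one starting point. It can be embedded from $x$ if and only if $x$ lies between these two points. In that case a hitting time suffices, up to randomisation at time zero. We deduce a converse to Milazzo's theorem on the monotonicity of optimal stopping boundaries: every Root hitting time in our class is optimal for some time-independent, non-decreasing, extended-valued reward. For strictly decreasing drifts, these are exactly the stopping times that cannot be improved in first-order stochastic dominance.
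\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the set of all laws that can be reached by stopping the diffusion
$$\ud X_t=\mu(t,X_t)\,\ud t+\sigma(X_t)\,\ud W_t,\qquad X_0=x,$$
when $t\mapsto\mu(t,y)$ is non-increasing. Milazzo \cite{Mil} showed that, for such a process and a non-decreasing reward $g$, the value of the problem $\sup_\tau\bE[g(X_\tau)]$ decreases with the starting time. Hence the stopping region grows in time and its boundary is monotone. In the language of Skorokhod embedding, the stopping region is a Root barrier. We show that this observation has a converse, and that the two statements together solve the embedding problem for these diffusions.

The embedding problem asks for a stopping time $\tau$ such that $X_\tau$ has a prescribed law $\nu$. For a time-homogeneous diffusion the scale function $S$ reduces it to the Brownian case (see \cite{GF}, \cite{PP} and \cite{CH}). Among uniformly integrable embeddings, the condition for existence is the single equation $\int S\,\ud\nu=S(x)$. When the drift depends on time there is no scale function. Rost's criterion for Markov processes \cite{Rost} can be applied to $(t,X_t)$, but it then concerns the joint law of $(\tau,X_\tau)$. The closest results that we know are those of Fromm, Imkeller and Pr\"omel \cite{FIP}, for Gaussian processes with non-linear drift, and of Ankirchner, Engelhardt, Fromm and dos Reis \cite{AEFR}, for inhomogeneous diffusions. They use forward-backward SDEs. Assuming that $\nu$ is a Lipschitz image of a Gaussian law, and under conditions on the coefficients, they construct an embedding from \emph{some} starting point, which is part of the solution. The stopping times in \cite{AEFR} are bounded, a property that we do not study. These works do not decide whether $\nu$ can be embedded from a \emph{given} starting point.

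We answer this question under the regularity and growth conditions of Assumption \ref{ass:standing}. We work with laws that have a suitable moment, and with a class of \emph{admissible} stopping times. For Brownian motion these are the laws with a first moment and the uniformly integrable stopping times. Our main result, Theorem \ref{thm:main}, shows that the centring equation is replaced by two inequalities:
$$\nu\text{ can be embedded from }x\quad\Longleftrightarrow\quad x_-(\nu)\leq x\leq x_+(\nu).$$
Here $x_-(\nu)$ is the only starting point from which a Root barrier embeds $\nu$, and $x_+(\nu)$ is the only one from which a Rost (reversed) barrier does. From any point in between, $\nu$ is embedded by the exit time from a region that first widens and then narrows. Randomisation is used only at time zero, and only if $\nu$ has an atom at $x$. If the drift is strictly decreasing, the embeddings from the two endpoints are unique, and the endpoints differ as soon as the support of $\nu$ has three points.

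There are two consequences for optimal stopping. First, monotonicity is the only restriction that optimality places on an admissible hitting time. Every admissible Root hitting time is optimal for some non-decreasing reward that does not depend on time (Theorem \ref{thm:converse} and Corollary \ref{cor:boundary}). The reward may equal $-\infty$ below the range of the stopped process. This differs from the inverse problem of Kruse and Strack \cite{KS}, where a boundary is made optimal by adding a function of time to the reward. Second, monotone stopping regions suffice for every criterion that depends only on the law of $X_\tau$ and respects stochastic dominance, also with a finite horizon (Theorem \ref{thm:horizon}). Dynamic programming is in general unavailable for such criteria. For time-homogeneous diffusions they are studied in \cite{XZ} and \cite{HHZ}, and randomised Root times are used for a symmetric random walk with a finite horizon in \cite{HOZ}.

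Our arguments are probabilistic. A separation argument shows that only monotone rewards are needed to test whether a law can be embedded. At the endpoint $x_-(\nu)$ a limiting reward exists, and every embedding is optimal for it. A strict form of the comparison principle of \cite{Mil} then produces the barrier. To prove that no other starting point admits a Root embedding, we shift the quantile function of $\nu$ and combine an argument of Loynes \cite{Loy} with the continuity of $\nu\mapsto x_-(\nu)$.

Several tools are borrowed. Approximation by finitely supported laws goes back to Root \cite{Root}; see Cox and Peskir \cite{CP} for reversed barriers. Regions that widen and then narrow were introduced for Brownian motion, as cave embeddings, by Beiglb\"ock, Cox and Huesmann \cite{BCH}, and the exchange of paths in Proposition \ref{prop:opt} is in the spirit of their stop-go principle. Concave majorants are used as in \cite{DK}, and Lemma \ref{lem:dom} adapts an idea of \cite{ABB}. A different link between barriers and optimal stopping, based on time reversal of a homogeneous process, appears in \cite{CW} and \cite{DeA}.

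Section \ref{sec:setting} contains the setting and some standard facts, and Section \ref{sec:comp} the comparison principle. Sections \ref{sec:barrier} and \ref{sec:interval} study barriers and the set of starting points; they do not use monotonicity of the drift. The main results are proved in Section \ref{sec:main}. Section \ref{sec:horizon} treats finite horizons and Section \ref{sec:ex} gives examples.

\section{Setting and background results}\label{sec:setting}

Let $(\Omega,\cF,\bP)$ carry a Brownian motion $W$ and an independent random variable $U$, uniform on $(0,1)$. Stopping times refer to the augmented filtration $(\cF_t)_{t\geq0}$ generated by $W$ and $U$, where $U$ is known at time zero. Let $X=X^x$ solve
$$\ud X_t=\mu(t,X_t)\,\ud t+\sigma(t,X_t)\,\ud W_t,\qquad X_0=x\in\bR .$$
We write $(Y^{t,y}_r)_{r\geq0}$ for the solution started from $y$ with coefficients $\mu(t+r,\cdot)$ and $\sigma(t+r,\cdot)$. For the process under consideration, $H_J$ is the first time outside the open interval $J$, $H_m:=H_{(-m,m)}$, and $D_y$ is the first visit to $y$. First-order stochastic dominance is denoted by $\gst$.

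The first assumption is in force throughout. The second is imposed only where stated.

\begin{assumption}\label{ass:standing}
The functions $\mu,\sigma:[0,\infty)\times\bR\to\bR$ are Borel. They are Lipschitz and of linear growth in the state, uniformly on bounded time intervals. For each $n$ we have $\inf_{t\geq0,|y|\leq n}\sigma(t,y)>0$. There is a continuous function $K\geq0$, fixed from now on, such that
$$2|\mu(t,y)|\leq K(y)\,\sigma^2(t,y),\qquad t\geq0,\ y\in\bR.$$
\end{assumption}

\begin{assumption}\label{ass:mono}
We have $\sigma(t,y)=\sigma(y)$, and $t\mapsto\mu(t,y)$ is non-increasing for every $y$.
\end{assumption}

We call the drift \emph{strictly decreasing} if $t\mapsto\mu(t,y)$ is strictly decreasing for every $y$. We use the following standard facts.
\begin{enumerate}[(P1)]
\item If $\rho$ is a stopping time then, a.s.\ on $\{\rho<\infty\}$, $X$ takes values both above and below $X_\rho$ in every interval $(\rho,\rho+\eps)$. This follows from a time change and the law of the iterated logarithm.
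\item $H_J<\infty$ a.s.\ for bounded $J$. To see this, apply It\^o's formula to $\e^{\lambda X}$ with $\lambda>\sup_JK$.
\item For $t>0$ the law of $X_t$ is absolutely continuous \cite[Theorem 2.3.1]{Nua}.
\item Let $x_n\to x$, and perturb the drift by $\eps_n\e^{-t}$ with $\eps_n\to0$. By Gronwall's lemma the solutions converge to $X^x$, locally uniformly in probability. By (P1) and (P2), their exit times from a bounded interval converge in probability. The same holds for $Y^{t_n,y_n}$, as $(t_n,y_n)\to(t,y)$, if $\sigma=\sigma(y)$ and $\mu$ is monotone in time. Indeed, $\mu$ is then continuous outside a countable set of times.
\item Every sequence of stopping times has a subsequence $(\tau_n)$ for which there is a $[0,\infty]$-valued stopping time $\tau$ such that $(Z,\tau_n)\to(Z,\tau)$ in law, for every $W$-measurable random element $Z$ of a Polish space (\cite{BC}; see also \cite[Section 3]{BCH}).
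\end{enumerate}

In place of a scale function we use
$$\psi(y):=\int_0^y\e^{\int_0^zK(w)\ud w}\,\ud z,\qquad \chi(y):=-\int_0^y\e^{-\int_0^zK(w)\ud w}\,\ud z,\qquad \Phi:=\psi\vee\chi .$$
The function $\psi$ is increasing, $\chi$ is decreasing, and $\Phi(y)\geq\max\{|y|,|\psi(y)|,|\chi(y)|\}$. Since $\psi''=K|\psi'|$ and $\chi''=K|\chi'|$, the processes $\psi(X)$, $\chi(X)$ and $\Phi(X)$ are local submartingales.

Let $C_\Phi$ be the space of continuous $f$ with $f/(1+\Phi)$ bounded. Let $\cP$ be the set of probability laws with $\int\Phi\,\ud\nu<\infty$, with the topology induced by $C_\Phi$. This topology is metrisable, and convergence means weak convergence together with uniform integrability of $\Phi$.

A stopping time $\tau$ is \emph{admissible} from $x$ if it is finite and the variables $\Phi(X^x_\rho)$, for stopping times $\rho\leq\tau$, are uniformly integrable. The three local submartingales above, stopped at $\tau$, are then submartingales of class (D). Moreover, the law of $X_{\tau\wedge H_m}$ converges in $\cP$ to that of $X_\tau$. We call $\tau$ \emph{confined} if $\tau\leq H_m$ for some $m$; such times are admissible. An \emph{embedding} of $\nu$ from $x$ is an admissible $\tau$ such that $X^x_\tau$ has law $\nu$. Our aim is to identify
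$$I(\nu):=\{x\in\bR:\ \nu\text{ has an embedding from }x\},\qquad\nu\in\cP.$$
Assumption \ref{ass:standing} and these definitions are preserved by the reflection $X\mapsto-X$, which exchanges $\psi$ and $\chi$.

\begin{lemma}\label{lem:conf}
Let $\tau$ be admissible, let $\rho\leq\tau$ be a stopping time and let $A\in\cF_\rho$. If $X_\tau\geq c$ on $A$, then $X_t>c$ for all $t\in[\rho,\tau)$, a.s.\ on $A$. The same holds with the inequalities reversed.
\end{lemma}

\begin{proof}
The non-negative class (D) submartingale $(\chi(X_{t\wedge\tau})-\chi(c))^+$ has terminal value zero on $A$. Hence $X\geq c$ on $[\rho,\tau]$, a.s.\ on $A$. By (P1), $X$ cannot visit $c$ during $[\rho,\tau)$.
\end{proof}

Thus $I(\delta_x)=\{x\}$, and for any other $\nu$ the set $I(\nu)$ lies in the interior of the convex hull of the support. For compactly supported $\nu$, admissibility just means that $X$ does not leave this convex hull before $\tau$.

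\begin{lemma}\label{lem:compact}
Let $\tau_n$ embed $\nu_n$ from $x_n$, and let $\nu_n\to\nu$ in $\cP$. Along a subsequence, $x_n\to x$ and $(X^{x_n},\tau_n)\to(X^x,\tau)$ in law, where $\tau$ embeds $\nu$ from $x$.
\end{lemma}

\begin{proof}
Let $C:=\sup_n\int\Phi\,\ud\nu_n$, and let $H_m^n$ be the exit time of $X^{x_n}$. The submartingale property gives $|x_n|\leq C$ and $\bP(H^n_m\leq\tau_n)\leq C/m$. We may assume that $x_n\to x$. By (P2) and (P4), the sequence $(\tau_n)$ is tight. By (P4) and (P5), along a subsequence $(X^{x_n},H^n_m,\tau_n)\to(X^x,H_m,\tau)$ in law for every $m$. Here $\tau$ is a finite stopping time, and $X^x_\tau$ has law $\nu$. Passing to the limit in the submartingale inequality gives
$$\bE\big[(\Phi(X^x_{\tau\wedge H_m})-c)^+\big]\leq\int(\Phi-c)^+\ud\nu,\qquad c>0.$$
So the variables $\Phi(X^x_{\tau\wedge H_m})$ are uniformly integrable. Letting $m\to\infty$, we obtain $\Phi(X^x_\rho)\leq\bE[\Phi(X^x_\tau)|\cF_\rho]$ for all $\rho\leq\tau$. Hence $\tau$ is admissible.
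\end{proof}

\section{A strict comparison principle}\label{sec:comp}

A \emph{utility} is a non-decreasing, right-continuous function $g:\bR\to[-\infty,\infty)$, bounded above by a multiple of $1+\Phi$, for which there are $-\infty\leq\alpha\leq\beta\leq\infty$ such that
\begin{itemize}
\item $g=-\infty$ on $(-\infty,\alpha)$, and $g$ is finite and continuous on $(\alpha,\infty)$;
\item $g$ is strictly increasing on $(\alpha,\beta)$ and constant on $[\beta,\infty)$.
\end{itemize}
It is a \emph{utility at $x$} if $\alpha\leq x\leq\beta$ and $g(x)>-\infty$. For a utility $g$, or for $g\in C_\Phi$, we set
$$V_g(x):=\sup\big\{\bE[g(X^x_\tau)]:\ \tau\text{ admissible from }x\big\}.$$
For $g\in C_\Phi$ the supremum may be restricted to confined times.

If $\tau$ is optimal for a utility at $x$, possibly under a constraint $\tau\leq T$, then
\begin{equation}\label{eq:inside}
\tau\leq H_{(\alpha,\beta)}.
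\end{equation}
Indeed, $X_\tau\geq\alpha$, so $X>\alpha$ before $\tau$ by Lemma \ref{lem:conf}. On $\{D_\beta<\tau\}$ we must have $X_\tau\geq\beta$, since otherwise stopping at $D_\beta$ would be better. By Lemma \ref{lem:conf} this event is null.

\begin{lemma}\label{lem:trunc}
Let $g$ be a utility and let $\tau$ be admissible from $x>\alpha$, with $\bE[g(X_\tau)]>-\infty$. There are $\alpha_k>\alpha$, decreasing to $\alpha$, such that $\tau_k:=\tau\wedge H_{(\alpha_k,k)}$ increases to $\tau$ and $g(X_{\tau_k})\to g(X_\tau)$ a.s.\ and in $L^1$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:conf}, $X>\alpha$ before $\tau$. So the a.s.\ convergence holds for any $\alpha_k\downarrow\alpha$. The positive parts are uniformly integrable by admissibility, and this suffices if $g(\alpha+)>-\infty$.

Let $g(\alpha+)=-\infty$ and put $h:=\max\{-g,0\}$. Then $X>\alpha$ on $[0,\tau]$, so $\bP(D_y<\tau)\to0$ as $y\downarrow\alpha$. For large $k$,
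$$h(X_{\tau_k})\leq h(X_\tau)+h(x)+h(\alpha_k)\mathbf 1_{\{D_{\alpha_k}<\tau\}}.$$
It is therefore enough to show that $\liminf_{y\downarrow\alpha}h(y)\bP(D_y<\tau)=0$. If $h/(1+\Phi)$ is bounded along some sequence $y\downarrow\alpha$, this follows from admissibility.

Otherwise $h(y)-\lambda\chi(y)\to\infty$ as $y\downarrow\alpha$, for every $\lambda>0$. Fix $\alpha<y_1<y_0<x$. For large $\lambda$,
$$h(y_1)-\lambda\chi(y_1)<-\lambda\chi(y_0)\leq\inf_{z\geq y_0}\big(h(z)-\lambda\chi(z)\big).$$
Hence $h-\lambda\chi$ attains its minimum over $(\alpha,\infty)$ at some $y<y_0$. Then $h(X_\tau)\geq h(y)+\lambda(\chi(X_\tau)-\chi(y))$, and the submartingale property of $\chi(X)$ gives
$$h(y)\bP(D_y<\tau)\leq\bE\big[h(X_\tau);D_y<\tau\big].$$
The right-hand side tends to zero as $y_0\downarrow\alpha$.
\end{proof}

Consider two solutions driven by the same Brownian motion, with the same diffusion coefficient and with drifts $\mu_1\geq\mu_2$. Their difference solves $\ud\Delta=(p\Delta+\delta)\,\ud r+q\Delta\,\ud W$. Here $p,q$ are locally bounded difference quotients, and $\delta$ is $\mu_1-\mu_2$ evaluated along the second solution. Therefore
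\begin{equation}\label{eq:linear}
\Delta_r=\mathcal E_r\Big(\Delta_0+\int_0^r\mathcal E_v^{-1}\delta_v\,\ud v\Big)
\end{equation}
for a strictly positive stochastic exponential $\mathcal E$. In particular, $X^{x'}>X^x$ at all times if $x'>x$. It follows that
\begin{equation}\label{eq:Vmono}
V_g\text{ is non-decreasing (non-increasing) whenever }g\in C_\Phi\text{ is.}
\end{equation}
To see this for non-decreasing $g$, take $\tau$ confined from $x$, use $\tau\wedge H_m$ from $x'>x$, and apply Fatou's lemma as $m\to\infty$.

Part (ii) of the next lemma is a strict version of the comparison between starting times in \cite[Lemma 3.1 and Theorem 4.1]{Mil}.

\begin{lemma}\label{lem:comp}
Let $g$, $x$ and $\tau$ be as in Lemma \ref{lem:trunc}.
\begin{enumerate}[(i)]
\item If $\bP(X^x_\tau<\beta)>0$ and $x'>x$, then $V_g(x')>\bE[g(X^x_\tau)]$.
\item Let $\sigma=\sigma(y)$, let $\rho$ be a bounded stopping time, and let $u\geq0$ and $y<\beta$. Suppose that on an event $A\in\cF_\rho$ of positive probability we have $\rho<\tau$, $X_\rho=y$ and $\mu(u+r,\cdot)>\mu(\rho+r,\cdot)$ for all $r\geq0$. Then
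$$\bE\big[g(Y^{u,y}_{\eta\wedge H_J})\big]>\bE[g(X_\tau)\,|\,A]$$
for some bounded open interval $J\ni y$ with closure in $(\alpha,\infty)$, and some stopping time $\eta$ of $W$ with $\eta\leq\operatorname{ess\,sup}_A(\tau-\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i) set $\rho:=0$, $A:=\Omega$ and $Y:=X^{x'}$. In case (ii) let $Y$ be the solution $Y^{u,y}$ driven by $W':=W_{\rho+\cdot}-W_\rho$. In both cases \eqref{eq:linear} gives $Y\geq X_{\rho+\cdot}$ and $Y_{\tau-\rho}>X_\tau$ on $A$. The event $A\cap\{X_\tau<\beta\}$ has positive probability; in case (ii) this follows from Lemma \ref{lem:conf}. On this event $g(Y_{\tau-\rho})>g(X_\tau)$.

Take $\tau_k$ from Lemma \ref{lem:trunc}. The events $A_k:=A\cap\{\rho\leq\tau_k\}\in\cF_\rho$ increase to $A$. Apply Fatou's lemma to the non-negative variables $(g(Y_{\tau_k-\rho})-g(X_{\tau_k}))\mathbf 1_{A_k}$. Together with Lemma \ref{lem:trunc}, this yields a $k$ for which
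$$\bE[g(Y_{\tau_k-\rho})\,|\,A_k]>\bE[g(X_\tau)\,|\,A].$$
On $A_k$ we have $Y\geq\alpha_k$ up to time $\tau_k-\rho$. Let $J=(\alpha',m)$ with $\alpha<\alpha'<\alpha_k$. By Fatou's lemma again, for large $m$ the inequality persists when $Y$ is also stopped on leaving $J$. This proves (i).

For (ii), condition on $\cF_\rho$. The Brownian motion $W'$ is independent of $\cF_\rho$ and, for almost every past in $A_k$, $\tau_k-\rho$ is a stopping time of $W'$. On a set of pasts of positive probability the conditional expectation is at least its average. A typical such past gives $\eta$.
\end{proof}

\section{Barrier rules}\label{sec:barrier}

For $s\in[0,\infty)$ and $u,t\geq0$, write $u\preceq_st$ if $|u-s|\leq|t-s|$. Write $u\preceq_\infty t$ if $u\geq t$. The corresponding strict relations are denoted by $\prec_s$. The set $\{(s,u,t):u\prec_st\}$ is open in $[0,\infty]\times[0,\infty)^2$.

An \emph{$s$-barrier} is a closed set $B\subseteq[0,\infty)\times\bR$ such that $(u,y)\in B$ and $u\preceq_st$ imply $(t,y)\in B$. Its complement widens up to time $s$ and narrows afterwards. An \emph{$s$-rule} is a finite stopping time $\tau$ such that, for some $s$-barrier $B$, almost surely
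$$(\tau,X_\tau)\in B\qquad\text{and}\qquad(t,X_t)\notin B\quad\text{for }0<t<\tau .$$
On $\{\tau>0\}$ it equals the hitting time $\inf\{t>0:(t,X_t)\in B\}$, so $U$ is used only to decide whether $\tau=0$. We speak of a \emph{Root rule} if $s=0$ and of a \emph{Rost rule} if $s=\infty$. By (P1), a Root rule is zero if $(0,x)\in B$. Hence Root rules are just the finite first entry times into $0$-barriers.

Let $N_s(u,y)$ be the set of pairs $(w,t)$, with $w$ a continuous path and $t\geq0$, for which there are $0<t_1<t_2<t$ such that
$$u\prec_sr\ \text{ for all }r\in[t_1,t_2],\qquad\text{and $y$ lies strictly between $w(t_1)$ and $w(t_2)$.}$$
This condition is open jointly in $(s,u,y,w,t)$.

\begin{lemma}\label{lem:cross}
Let $\tau$ be a finite stopping time and let $\Gamma$ be the support of the law of $(\tau,X_\tau)$.
\begin{enumerate}[(i)]
\item $\tau$ is an $s$-rule if and only if $\bP((X,\tau)\in N_s(u,y))=0$ for every $(u,y)\in\Gamma$.
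\item Let $\tau_n$ be $s_n$-rules for continuous processes $X^n$. If $s_n\to s$ and $(X^n,\tau_n)\to(X,\tau)$ in law, then $\tau$ is an $s$-rule.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition in (i) is necessary for any continuous process, because $\Gamma\subseteq B$. In (ii), every point of $\Gamma$ is a limit of points of the corresponding supports $\Gamma_n$. So (ii) follows from (i), openness and the portmanteau theorem.

It remains to prove sufficiency in (i). By openness and separability, a.s.\ $(X,\tau)\notin N_s(u,y)$ for all $(u,y)\in\Gamma$ simultaneously. Let $B$ be the closure of
$$B_0:=\{(t,y):\ (u,y)\in\Gamma\text{ for some }u\preceq_st\}.$$
Then $B$ is an $s$-barrier containing $\Gamma$, and $B=B_0$ if $s<\infty$. We show that $(t,X_t)\notin B$ for $0<t<\tau$.

\textit{Step 1: times $t\geq s$.} Let $s<\infty$ and $\rho:=\inf\{t\geq s:(t,X_t)\in B\}$. On $\{\rho<\tau\}$ there is $u\preceq_s\rho$ with $(u,X_\rho)\in\Gamma$. Then $u\prec_st$ for all $t>\rho$, so (P1) gives $(X,\tau)\in N_s(u,X_\rho)$. Hence $\tau\leq\rho$ a.s.

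\textit{Step 2: times $0<t<s$.} The function $\gamma(t):=\inf\{y\geq x:(t,y)\in B\}\in[x,\infty]$ is lower semi-continuous. Suppose that $X_t>\gamma(t)$ for some $t\in(0,\tau\wedge s)$. By continuity and (P1), there are $0<t_1<t_2<t$ with $X_{t_1}<x\leq\gamma(t)<X_{t_2}$. Choose $(t',y)\in B_0$ so close to $(t,\gamma(t))$ that $t_2<t'<s$ and $X_{t_1}<y<X_{t_2}$. Choose $u\preceq_st'$ with $(u,y)\in\Gamma$. Then $(X,\tau)\in N_s(u,y)$. Therefore $X\leq\gamma$ on $(0,\tau\wedge s)$ a.s.

To exclude equality, fix rationals $0<p<q<s$ and set
$$M(z):=\max_{p\leq t\leq q}\big(Y^{p,z}_{t-p}-\gamma(t)\big).$$
By \eqref{eq:linear}, the events $\{M(z)=0\}$ for two distinct values of $z$ are a.s.\ disjoint. So only countably many of them have positive probability. By (P3) and the Markov property, $\max_{[p,q]}(X-\gamma)\neq0$ a.s. It follows that $X<\gamma$ on $(0,\tau\wedge s)$. The same argument applies to the part of $B$ below $x$.
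\end{proof}

Let $\nu$ have compact support contained in a bounded interval $(a,b)$. Extend its quantile function $Q$ by $Q=a$ on $(-\infty,0]$ and $Q=b$ on $[1,\infty)$. For $\theta\in[-1,1]$, let $\nu^\theta$ be the law of $Q(U+\theta)$. For $\theta>0$ this moves the lowest mass $\theta$ of $\nu$ to $b$, and for $\theta<0$ it moves the highest mass $|\theta|$ to $a$. The map $\theta\mapsto\nu^\theta$ is continuous and injective, with $\nu^{-1}=\delta_a$, $\nu^0=\nu$ and $\nu^1=\delta_b$.

\begin{lemma}\label{lem:theta}
For every $(s,x)\in[0,\infty]\times[a,b]$ there is exactly one $\theta=\theta(s,x)$ such that $\nu^\theta$ is embedded from $x$ by an $s$-rule. The function $\theta(\cdot,\cdot)$ is continuous, with $\theta(s,a)=-1$ and $\theta(s,b)=1$.
\end{lemma}

\begin{proof}
\textit{Step 1: uniqueness.} We adapt Loynes' argument. Suppose that $s$-rules $\tau_1,\tau_2$, with barriers $B_1,B_2$, embed $\nu^{\theta_1},\nu^{\theta_2}$ from $x$, where $\theta_1<\theta_2$. The event $\{\tau_i=0\}$ is independent of $W$, so we may assume that it equals $\{U\leq p_i\}$. Put
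$$\tau:=\tau_1\wedge\tau_2,\qquad c:=\min\operatorname{supp}\nu^{\theta_2},\qquad d:=\max\operatorname{supp}\nu^{\theta_1}.$$
By Lemma \ref{lem:conf} we have $c\leq x\leq d$, $\tau_2\leq D_c$ and $\tau_1\leq D_d$. If $c=d$, both times vanish and the two laws agree, which is impossible. Hence $c<d$ and $X_\tau\in[c,d]$.

Let $m$ be the image under $Q$ of Lebesgue measure on $\{v:\theta_2<v<1+\theta_1\}$. Its total mass is less than one. Since $Q(v)>c$ implies $v>\theta_2$, and $Q(v)<d$ implies $v<1+\theta_1$, we have
\begin{equation}\label{eq:m}
\nu^{\theta_1}\leq m\ \text{ on }(c,d],\qquad\nu^{\theta_2}\leq m\ \text{ on }[c,d).
\end{equation}

Set $i(c):=2$ and $i(d):=1$. For $y\in(c,d)$ the two sections $B_j(y):=\{t:(t,y)\in B_j\}$ are nested. Let $i(y)$ be the index of the larger one, with $i(y)=1$ in case of a tie. As an exception, if $x\in(c,d)$ and $p_1\neq p_2$, let $i(x)$ be the index of the larger $p_j$. Its section still contains the other one. Indeed, suppose that $p_1>p_2$, so that $0\in B_1(x)$. If $B_2(x)$ were strictly larger, it would contain some $u\prec_s0$, and hence all small times. By (P1) this forces $p_2=1$, a contradiction.

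The function $i$ is Borel, since the projection of $B_2\setminus B_1$ is $\sigma$-compact. By construction, $\tau=\tau_{i(X_\tau)}$ a.s. So the law of $X_\tau$ is at most $\nu^{\theta_j}$ on $\{i=j\}$. By \eqref{eq:m} it is at most $m$, which is impossible for a probability law.

\textit{Step 2: existence for finite support.} Let $s<\infty$, $x\in(a,b)$ and $\nu=\sum_{j=1}^k\pi_j\delta_{y_j}$, with distinct $y_j\neq x$. For $\kappa\in[0,\infty]^k$ put
$$S_j(\kappa_j):=\inf\{t\geq0:|t-s|\geq\kappa_j,\ X_t=y_j\},\qquad\tau(\kappa):=H_{(a,b)}\wedge\min_jS_j(\kappa_j).$$
Then $\tau(\kappa)$ is an $s$-rule. Let $m_j(\kappa):=\bP(X_{\tau(\kappa)}=y_j)$.

The functions $m_j$ are continuous. Indeed, if $\kappa^n\to\kappa$, then $\liminf_nS_j(\kappa^n_j)\geq S_j(\kappa_j)$ by continuity of the paths. By (P3), $|S_j(\kappa_j)-s|>\kappa_j$ a.s.\ on $\{S_j(\kappa_j)<\infty\}$, and there $S_j(\kappa_j^n)\leq S_j(\kappa_j)$ for large $n$. So all these times converge a.s. The finite ones are distinct from each other and from $H_{(a,b)}$, so the stopping position converges too.

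The set $\{\kappa:m_j(\kappa)\leq\pi_j\text{ for all }j\}$ is thus compact, and it contains $(\infty,\dots,\infty)$. Choose $\kappa$ in it minimising $\sum_j\arctan\kappa_j$. Lowering $\kappa_j$ does not increase $m_l$ for $l\neq j$. So, for each $j$, either $m_j(\kappa)=\pi_j$ or $\kappa_j=0$.

Among $a$, $b$ and the atoms with $\kappa_j=0$, let $c<x<d$ be the points nearest to $x$. The law of $X_{\tau(\kappa)}$ is carried by $[c,d]$ and equals $\nu$ on $(c,d)$. It is at most $\nu$ at $c$ unless $c=a$, and at most $\nu$ at $d$ unless $d=b$. If both or neither of $c=a$ and $d=b$ hold, this law is $\nu$. If only $d=b$ holds, it is $\nu^\theta$ for some $\theta\geq0$. If only $c=a$ holds, it is $\nu^\theta$ for some $\theta\leq0$.

\textit{Step 3: conclusion.} For $x\in\{a,b\}$ take $\tau=0$. Otherwise, approximate $\nu$ weakly by laws $\nu_n$ as in Step 2, and $s$ by finite $s_n$. Along a subsequence the resulting $\theta_n$ converge to some $\theta$, and then $\nu_n^{\theta_n}\to\nu^\theta$. Lemmas \ref{lem:compact} and \ref{lem:cross}(ii) give existence. The same two lemmas show that the graph of $\theta(\cdot,\cdot)$ is closed, which gives continuity.
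\end{proof}

\begin{corollary}\label{cor:exist}
For every $\nu\in\cP$ and $s\in[0,\infty]$, some $s$-rule embeds $\nu$ from some starting point.
\end{corollary}

\begin{proof}
For compact support, choose $x$ with $\theta(s,x)=0$. In general, the images of $\nu$ under $y\mapsto(-n)\vee y\wedge n$ converge to $\nu$ in $\cP$, and we apply Lemmas \ref{lem:compact} and \ref{lem:cross}(ii).
\end{proof}

\section{The interval of starting points}\label{sec:interval}

Let $\cG_x$ be the set of non-decreasing, right-continuous $g:\bR\to[-\infty,\infty)$ such that
$$g\circ\psi^{-1}\text{ is concave},\qquad g(x)=0,\qquad g\leq\psi-\psi(x).$$
Every $g\in\cG_x$ is a utility at $x$.

\begin{lemma}\label{lem:sep}
Let $\nu\in\cP$ and $x\notin I(\nu)$. Then $\int g\,\ud\nu>V_g(x)$ for some $g\in C_\Phi$ which either belongs to $\cG_x$ or is non-increasing.
\end{lemma}

\begin{proof}
The laws that can be embedded from $x$ form a convex set, because stopping times can be mixed using $U$. This set is closed in $\cP$ by Lemma \ref{lem:compact}. By the Hahn--Banach theorem there is $f\in C_\Phi$ with $\int f\,\ud\nu>c:=V_f(x)$. After a reflection we may assume that $\sup_{y\leq x}f(y)\leq\sup_{y\geq x}f(y)$, and we then look for $g\in\cG_x$. Note that $\sup_{y\leq x}f(y)\leq c$. Otherwise there would be $z\leq x\leq z'$ with $f(z),f(z')>c$, and $H_{(z,z')}$ would earn more than $c$.

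\textit{Step 1: a monotone majorant.} The function $h(y):=\sup_{z\leq y}f(z)$ belongs to $C_\Phi$. We claim that $V_h(x)=c$. Let $y^*$ be the least point of $[x,\infty)$ at which $f$ attains its supremum over $\bR$, and let $y^*=\infty$ if there is none. In computing $V_h(x)$ we may use confined times $\tau\leq D_{y^*}$, because $h$ is maximal at $y^*$ when $y^*<\infty$.

Fix $\eps>0$ and a finite $y_0\leq y^*$. Either $f(y_0)>h(y_0)-\eps$, or there are $z<y_0<z'$ with $f(z),f(z')>h(y_0)-\eps$. In the first case stop at once. In the second, wait until the exit from $(z,z')$. From any starting time and any $y$ near $y_0$, this earns an $f$-reward of at least $h(y)-2\eps$. Finitely many such neighbourhoods cover the range of $X_\tau$. Prolonging $\tau$ accordingly gives $\bE[h(X_\tau)]\leq c+2\eps$, which proves the claim.

\textit{Step 2: a concave majorant.} For $z<y<z'$, the submartingale property of $\psi(Y^{t,y})$ and the inequality $h(z)\leq h(z')$ give
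\begin{equation}\label{eq:chord}
\bE\big[h(Y^{t,y}_{H_{(z,z')}})\big]\geq h(z)+\big(h(z')-h(z)\big)\frac{\psi(y)-\psi(z)}{\psi(z')-\psi(z)},\qquad t\geq0.
\end{equation}
Let $g(y)$ be the supremum of $h(y)$ and of all these right-hand sides. Then $g\circ\psi^{-1}$ is the least concave majorant of $h\circ\psi^{-1}$. By \eqref{eq:chord}, $g(x)\leq c$. So $g$ is finite and continuous, and it lies between $h$ and an affine function of $\psi$. Hence $g\in C_\Phi$. It is non-decreasing, because $\psi(\infty)=\infty$ and $g$ is bounded below on $[x,\infty)$.

The covering argument of Step 1, with \eqref{eq:chord}, gives $V_g(x)\leq c<\int g\,\ud\nu$. In particular $g$ is not maximal at $x$, so the right derivative of $g\circ\psi^{-1}$ at $\psi(x)$ is positive. Subtracting $g(x)$ and dividing by this derivative yields an element of $\cG_x$.
\end{proof}

An admissible $\tau$ is \emph{undominated} if every admissible $\tau'$ from the same point with $X_{\tau'}\gst X_\tau$ gives the same law as $\tau$.

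\begin{theorem}\label{thm:interval}
Let Assumption \ref{ass:standing} hold. For every $\nu\in\cP$, the set $I(\nu)$ is a non-empty compact interval $[x_-(\nu),x_+(\nu)]$. The maps $x_\pm$ are continuous on $\cP$. If $\tau$ embeds $\nu$ from $x$, the following are equivalent:
\begin{enumerate}[(a)]
\item $x=x_-(\nu)$;
\item $\tau$ is optimal for some utility at $x$;
\item $\tau$ is undominated.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: the interval.} The set $I(\nu)$ is non-empty by Corollary \ref{cor:exist} and compact by Lemma \ref{lem:compact}. If $x$ lies between two of its points, \eqref{eq:Vmono} gives $\int g\,\ud\nu\leq V_g(x)$ for all monotone $g\in C_\Phi$. So $x\in I(\nu)$ by Lemma \ref{lem:sep}.

\textit{Step 2: limits of rewards.} Suppose that $x_n\to x$, that $\nu_n\to\nu$ in $\cP$, and that $g_n\in\cG_{x_n}$ satisfy $\int g_n\,\ud\nu_n\geq V_{g_n}(x_n)$. We claim that $\int g\,\ud\nu\geq V_g(x)$ for some $g\in\cG_x$.

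By Helly's theorem, a subsequence of $(g_n)$ converges pointwise in $[-\infty,\infty)$. Let $g$ be the right-continuous version of the limit. Then $g\leq\psi-\psi(x)$ and $g\geq0$ on $(x,\infty)$, so $g\in\cG_x$. The convergence is locally uniform on $(\alpha,\infty)$. By monotonicity, $\limsup_ng_n(y_n)\leq g(y)$ whenever $y_n\to y$. Since $g_n\leq\Phi+C$, Skorokhod's representation and Fatou's lemma give
$$\limsup_n\int g_n\,\ud\nu_n\leq\int g\,\ud\nu .$$

It remains to show that $V_g(x)\leq\liminf_nV_{g_n}(x_n)$. If $\alpha=x$, Lemma \ref{lem:conf} gives $V_g(x)=0\leq V_{g_n}(x_n)$. If $\alpha<x$, Lemma \ref{lem:trunc} shows that $V_g(x)$ is a supremum over times $\rho\wedge H_J$, where $J\ni x$ is bounded with closure in $(\alpha,\infty)$. For each such time, $\bE[g_n(X^{x_n}_{\rho\wedge H_J})]\to\bE[g(X^x_{\rho\wedge H_J})]$ by (P4). The claim follows.

\textit{Step 3: (a) is equivalent to (b).} Let $x=x_-(\nu)$ and $x_n:=x-1/n$. Apply Lemma \ref{lem:sep} at $x_n$. The resulting $g_n$ cannot be non-increasing, since then $V_{g_n}(x_n)\geq V_{g_n}(x)\geq\int g_n\,\ud\nu$. So $g_n\in\cG_{x_n}$, and Step 2 gives $g\in\cG_x$ for which $\tau$ is optimal.

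Conversely, assume (b). We may suppose that $\nu$ is not a Dirac mass. By \eqref{eq:inside} it is carried by $[\alpha,\beta]$. Hence it charges $(-\infty,\beta)$, and $x_-(\nu)>\alpha$. If $x>x_-(\nu)$, apply Lemma \ref{lem:comp}(i) to an embedding from $x_-(\nu)$. This gives $V_g(x)>\int g\,\ud\nu$, a contradiction.

\textit{Step 4: continuity.} Let $\nu_n\to\nu$ in $\cP$. By Lemma \ref{lem:compact}, every subsequence of $x_n:=x_-(\nu_n)$ has a further subsequence converging to some $x\in I(\nu)$. Step 3 provides $g_n\in\cG_{x_n}$ as required in Step 2. So the embeddings of $\nu$ from $x$ satisfy (b), and $x=x_-(\nu)$. Continuity of $x_+$ follows by reflection.

\textit{Step 5: dominance.} Assume (b), and let $X_{\tau'}\gst X_\tau$. Then $\tau'$ is optimal as well. By \eqref{eq:inside} both laws are carried by $[\alpha,\beta]$, where $g$ is strictly increasing. They are ordered and give $g$ the same finite integral, so they coincide. Thus (c) holds.

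Finally, suppose that $x>x_-(\nu)$. For $c\in[-\infty,x]$ let $\nu_c$ be the law of $X_\tau\vee c$. The map $c\mapsto\nu_c$ is continuous in $\cP$, and $x_-(\nu_x)\geq x$ by Lemma \ref{lem:conf}. By Step 4 there is $c$ with
\begin{equation}\label{eq:floor}
x_-(\nu_c)=x .
\end{equation}
Then $\nu_c$ can be embedded from $x$, it dominates $\nu$, and it differs from $\nu$. So (c) fails.
\end{proof}

\section{Main results}\label{sec:main}

We now use monotonicity in time. Reflection turns a non-increasing drift into the non-decreasing drift $-\mu(t,-y)$, so we need both directions. In the next two statements $\sigma=\sigma(y)$ and one of the following holds:
\begin{equation}\label{eq:cases}
\begin{aligned}
&\mu\text{ is non-increasing in time},&&s=0,&&T\in(0,\infty];\\
&\mu\text{ is non-decreasing in time},&&s=\infty,&&T=\infty.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:opt}
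Suppose that the monotonicity in \eqref{eq:cases} is strict. Let $g$ be a utility at $x$. If $\tau$ maximises $\bE[g(X_\tau)]$ among admissible times bounded by $T$, then $\tau$ is an $s$-rule.
\end{proposition}

\begin{proof}
We use Lemma \ref{lem:cross}(i). Suppose that $\bP((X,\tau)\in N_s(u,y))>0$ for some $(u,y)\in\Gamma$. By \eqref{eq:inside}, both $x$ and $y$ lie in $(\alpha,\beta)$. By openness, the crossing occurs with positive probability for fixed rationals $t_1<t_2$. Put
$$\rho:=\inf\{t\geq t_1:X_t=y\}\wedge t_2,\qquad A:=\{\rho<\tau,\ X_\rho=y\}.$$
Then $\bP(A)>0$. Moreover $\bE[g(X_\tau)|A]\geq g(y)$, since otherwise stopping at $\rho$ on $A$ would improve on $\tau$.

We have $u<t_1\leq\rho$ if $s=0$, and $u>t_2\geq\rho$ if $s=\infty$. In both cases $\mu(u+r,\cdot)>\mu(\rho+r,\cdot)$. Lemma \ref{lem:comp}(ii) gives $J$ and $\eta\leq T-t_1$ such that
$$\bE\big[g(Y^{u',y'}_{\eta\wedge H_J})\big]>g(y')$$
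at $(u',y')=(u,y)$. By (P4) this inequality holds on a neighbourhood $O\subseteq[0,\infty)\times J$ of $(u,y)$. If $s=0$, we take $O$ inside $\{u'<t_1\}$.

The event $\{(\tau,X_\tau)\in O\}$ has positive probability because $(u,y)\in\Gamma$. On this event, prolong $\tau$ by the rule $\eta\wedge H_J$, applied to the increments of $W$ after $\tau$. The new time is admissible and bounded by $T$. By the strong Markov property its expected reward is strictly larger, a contradiction.
\end{proof}

\begin{lemma}\label{lem:dom}
Assume \eqref{eq:cases}, and let $(a,b)\ni x$ be bounded. For every stopping time $\tau\leq H_{(a,b)}\wedge T$ there is an $s$-rule $\tau'\leq H_{(a,b)}\wedge T$ with $X_{\tau'}\gst X_\tau$.
\end{lemma}

\begin{proof}
Suppose first that the monotonicity is strict. Let $\mathcal K$ be the set of distribution functions of $X_\rho$, for stopping times $\rho\leq H_{(a,b)}\wedge T$. It is convex, and weakly compact by (P5). Let $F_0\in\mathcal K$ correspond to $\tau$. For $n\geq1$, let $F_n$, corresponding to a time $\tau_n$, minimise
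$$\int_a^b\Big(F+n\big((F-F_0)^+\big)^2\Big)\,\ud y,\qquad F\in\mathcal K.$$
Comparison with $F_0$ gives
\begin{equation}\label{eq:pen}
\int_a^b\big((F_n-F_0)^+\big)^2\,\ud y\leq\frac{b-a}{n}.
\end{equation}

On $[a,b]$ define $g_n(y):=\int_a^y(1+2n(F_n-F_0)^+)\,\ud z$. Extend it by $-\infty$ on the left and by a constant on the right. This is a utility at $x$. The first-order condition at $F_n$ reads $\int_a^b(F-F_n)g_n'\,\ud y\geq0$ for all $F\in\mathcal K$. After integration by parts, it says that $F_n$ maximises $\int g_n\,\ud F$ over $\mathcal K$.

An admissible time with finite expected $g_n$-reward is at most $D_a$, by Lemma \ref{lem:conf}, and stopping it at $D_b$ loses nothing. Hence $\tau_n$ is optimal among all admissible times bounded by $T$. By Proposition \ref{prop:opt} it is an $s$-rule. By (P5) and Lemma \ref{lem:cross}(ii), a subsequence converges to an $s$-rule $\tau'\leq H_{(a,b)}\wedge T$. By \eqref{eq:pen}, $X_{\tau'}\gst X_\tau$.

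In general, replace $\mu$ by $\mu+\eps\e^{-t}$ if $s=0$, and by $\mu-\eps\e^{-t}$ if $s=\infty$. The new drift is strictly monotone, and Assumption \ref{ass:standing} holds with $K+2\eps/\sigma^2$. Apply the first part to the perturbed process, with $\tau$ stopped when that process leaves $(a,b)$. Let $\eps\downarrow0$, and use (P4), (P5) and Lemma \ref{lem:cross}(ii). Stochastic dominance is preserved under weak limits, so the result follows.
\end{proof}

We can now solve the embedding problem. Recall that embeddings are admissible by definition.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:standing} and \ref{ass:mono} hold, and let $\nu\in\cP$.
\begin{enumerate}[(i)]
\item There is exactly one starting point from which a Root rule embeds $\nu$, and exactly one from which a Rost rule embeds $\nu$. They are $x_-(\nu)$ and $x_+(\nu)$, respectively.
\item The law $\nu$ can be embedded from $x$ if and only if $x$ lies between these two points. In that case it is embedded from $x$ by an $s$-rule, for some $s\in[0,\infty]$.
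\item Suppose that the drift is strictly decreasing. Then the embedding from each endpoint is unique, in the sense of the joint law of $(X,\tau)$. Moreover, $x_-(\nu)<x_+(\nu)$ if and only if the support of $\nu$ contains at least three points.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) we show that, in either case of \eqref{eq:cases} with $T=\infty$, the point $x_-(\nu)$ is the only one from which an $s$-rule embeds $\nu$. The statement about $x_+(\nu)$ is the second case applied to $-X$.

\textit{Step 1: compact support.} Let $\nu$ have compact support in $(a,b)$. An embedding from $x_-(\nu)$ is confined, and it is undominated by Theorem \ref{thm:interval}. So the $s$-rule supplied by Lemma \ref{lem:dom} also embeds $\nu$ from $x_-(\nu)$. This applies to every compactly supported law, and in particular to $\nu^\vartheta$ for $\vartheta\in[-1,1]$. By the uniqueness in Lemma \ref{lem:theta},
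$$\theta\big(s,x_-(\nu^\vartheta)\big)=\vartheta .$$
The map $\vartheta\mapsto x_-(\nu^\vartheta)$ is continuous by Theorem \ref{thm:interval}, and it takes the values $a$ and $b$. Hence every $x\in[a,b]$ equals $x_-(\nu^\vartheta)$ for some $\vartheta$. If an $s$-rule embeds $\nu$ from $x$, then $\vartheta=\theta(s,x)=0$, and so $x=x_-(\nu)$.

\textit{Step 2: general laws.} Let an $s$-rule $\tau$ embed $\nu\in\cP$ from $x$. Such a pair exists by Corollary \ref{cor:exist}. The time $\tau\wedge H_n$ is an $s$-rule, and it embeds a compactly supported law $\nu_n$ with $\nu_n\to\nu$ in $\cP$. By Step 1 and continuity, $x=x_-(\nu_n)\to x_-(\nu)$. This proves (i).

\textit{Step 3: intermediate points.} The first sentence of (ii) follows from (i) and Theorem \ref{thm:interval}. Let $x\in I(\nu)$, with $\nu$ compactly supported in $(a,b)$. The continuous function $\theta(0,\cdot)$ vanishes only at $x_-(\nu)$ and equals $1$ at $b$. Hence $\theta(0,x)\geq0$. Similarly $\theta(\infty,x)\leq0$. So $\theta(s,x)=0$ for some $s\in[0,\infty]$.

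For general $\nu$, let $\tau$ be an embedding from $x$. We have just shown that the law of $X_{\tau\wedge H_n}$ is embedded from $x$ by an $s_n$-rule. Pass to a subsequence with $s_n\to s$, and apply Lemmas \ref{lem:compact} and \ref{lem:cross}(ii).

\textit{Step 4: strictly decreasing drift.} By Theorem \ref{thm:interval} and Proposition \ref{prop:opt}, every embedding from $x_-(\nu)$ is a Root rule. By reflection, every embedding from $x_+(\nu)$ is a Rost rule. Let $\tau_1,\tau_2$ be embeddings from the same endpoint $x$. We may assume that $\nu\neq\delta_x$, since otherwise both vanish. Their equal mixture is again an embedding, and so it is a Root or Rost rule. Hence there is one hitting time $\zeta$ with $\tau_j=\zeta$ on $\{\tau_j>0\}$, for $j=1,2$. With $p_j:=\bP(\tau_j=0)$ we obtain
$$\nu=p_j\delta_x+(1-p_j)\operatorname{Law}(X_\zeta).$$
This forces $p_1=p_2$, and uniqueness follows.

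If the support has at most two points, any embedding is the first visit to the support. This is both a Root rule and a Rost rule, so $x_-(\nu)=x_+(\nu)$ by (i). Conversely, if the endpoints coincide, the embedding $\tau$ is both a Root rule and a Rost rule. Suppose that the support has at least three points. Then there is $(u,y)\in\Gamma$ such that $\nu$ charges both sides of $y$, and so $\bP(D_y<\tau)>0$. On this event (P1) gives $(X,\tau)\in N_0(u,y)$ if $D_y\geq u$, and $(X,\tau)\in N_\infty(u,y)$ if $D_y<u$. This contradicts Lemma \ref{lem:cross}(i).
\end{proof}

\begin{remark}
For a non-decreasing drift the theorem holds with Root and Rost exchanged. By (iii), statement (i) as written therefore fails for strictly increasing drifts.
\end{remark}

We now read Theorem \ref{thm:main} as a statement about optimal stopping from a fixed point.

\begin{theorem}\label{thm:converse}
Let Assumptions \ref{ass:standing} and \ref{ass:mono} hold, and fix $x\in\bR$.
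\begin{enumerate}[(i)]
\item Every admissible Root rule is undominated, and is optimal for some utility at $x$.
\item For every admissible $\tau$ there is $c\in[-\infty,x]$ such that a Root rule embeds the law of $X_\tau\vee c$ from $x$.
\item If the drift is strictly decreasing, an admissible time is undominated if and only if it is a Root rule. Each such time is the unique optimal admissible time for some utility at $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
If a Root rule embeds $\nu$ from $x$, then $x=x_-(\nu)$ by Theorem \ref{thm:main}(i). So (i) follows from Theorem \ref{thm:interval}. For (ii), let $\nu$ be the law of $X_\tau$. Take $c=-\infty$ if $x=x_-(\nu)$, and take $c$ from \eqref{eq:floor} otherwise. Then apply Theorem \ref{thm:main}(i).

For (iii), an undominated time is optimal for a utility by Theorem \ref{thm:interval}, so it is a Root rule by Proposition \ref{prop:opt}. The mixture of two optimal times is optimal, and hence is a first entry time. This does not depend on $U$, so the two times coincide a.s.
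\end{proof}

\section{Extension to finite horizons and law-invariant criteria}\label{sec:horizon}

In this section $T<\infty$, as in \cite{Mil}. We sometimes require
\begin{equation}\label{eq:sup}
\bE\Big[\sup_{t\leq T}\Phi(X^x_t)\Big]<\infty,
\end{equation}
which makes every stopping time $\tau\leq T$ admissible. It holds, for instance, if $K$ and $\sigma$ are bounded. We first state the converse to the monotonicity theorem in terms of boundaries.

\begin{corollary}\label{cor:boundary}
Let Assumptions \ref{ass:standing} and \ref{ass:mono} and condition \eqref{eq:sup} hold. Let $\gamma:[0,T)\to\bR$ be non-decreasing and right-continuous, with $\gamma(0)<x$. Then there is a utility $g$ at $x$ such that
$$\tau_\gamma:=\inf\{t\in[0,T):X_t\leq\gamma(t)\}\wedge T$$
maximises $\bE[g(X^x_\tau)]$ over all stopping times $\tau\leq T$. If the drift is strictly decreasing, it is the only maximiser.
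\end{corollary}

\begin{proof}
The set $\{(t,y):t<T,\ y\leq\gamma(t)\}\cup([T,\infty)\times\bR)$ is a $0$-barrier, and $\tau_\gamma$ is its first entry time. Apply Theorem \ref{thm:converse}.
\end{proof}

The reward is not trivial. By \eqref{eq:inside}, it is finite, continuous and strictly increasing on an open interval that contains every state visited before $\tau_\gamma$.

A functional $\cU$ on probability laws is \emph{monotone} if $\nu'\gst\nu$ implies $\cU(\nu')\geq\cU(\nu)$. It is \emph{strictly monotone} if the inequality is strict whenever in addition $\nu'\neq\nu$. Quantiles and rank-dependent utilities are monotone. We assume no continuity or convexity of $\cU$.

\begin{theorem}\label{thm:horizon}
Let Assumptions \ref{ass:standing} and \ref{ass:mono} hold, and consider the problem
$$\sup_{\tau\leq T}\ \cU\big(\operatorname{Law}(X^x_\tau)\big).$$
\begin{enumerate}[(i)]
\item If $\cU$ is monotone, the supremum is unchanged when restricted to Root rules bounded by $T$.
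\item Suppose that $\cU$ is strictly monotone, that the drift is strictly decreasing, and that \eqref{eq:sup} holds. Then every maximiser is a Root rule, and it also maximises $\bE[g(X^x_\tau)]$ for some utility $g$ at $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau\leq T$. By Lemma \ref{lem:dom}, for large $n$ there is a Root rule $\tau_n\leq T$ with $X_{\tau_n}\gst X_{\tau\wedge H_n}$. By (P5) and Lemma \ref{lem:cross}(ii), a subsequence converges to a Root rule $\tau'\leq T$ with $X_{\tau'}\gst X_\tau$. This proves (i).

If $\tau$ is a maximiser in (ii), then $X_{\tau'}$ and $X_\tau$ have the same law. Both times are admissible by \eqref{eq:sup}. By Theorem \ref{thm:converse}(i), $\tau'$ is undominated, and hence so is $\tau$. We conclude by Theorem \ref{thm:converse}(iii).
\end{proof}

With an infinite horizon, both conclusions hold for the supremum over admissible times, directly by Theorem \ref{thm:converse}.

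\section{Examples}\label{sec:ex}

\subsection{Time-homogeneous diffusions}
Let $\mu$ and $\sigma$ be independent of time, and let $S$ be the scale function with $S(0)=0$ and $S'(0)=1$. Then $|S|\leq\Phi$, so $\bE[S(X_\tau)]=S(x)$ for every admissible $\tau$. Hence $x_-(\nu)=x_+(\nu)=S^{-1}(\int S\,\ud\nu)$, and Theorem \ref{thm:main} reduces to the classical centring condition.

\subsection{Gaussian targets}
A deterministic time is a Root rule, so Theorem \ref{thm:main} gives some endpoints explicitly. Let $X_t=x+M(t)+W_t$, where $M(t)=\int_0^t\mu(r)\,\ud r$ and $\mu$ is bounded and strictly decreasing. We take $K=2\sup|\mu|$, so that $\cP$ consists of the laws with $\int\e^{K|y|}\nu(\ud y)<\infty$. For $v>0$,
$$x_-\big(N(m,v)\big)=m-M(v).$$
By translation invariance, the means $m$ for which $N(m,v)$ can be embedded from $0$ form a compact interval of positive length, with right endpoint $M(v)$. For $m=M(v)$ the only embedding is $\tau\equiv v$.

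Next let $\ud X_t=(\lambda(t)-X_t)\,\ud t+\ud W_t$, with $\lambda$ bounded and non-increasing. We take $K(y)=2|y|+2\sup|\lambda|$. Let $v\in(0,1/2)$ and define $T$ by $1-\e^{-2T}=2v$. Condition \eqref{eq:sup} holds by the Gaussian tail bound for suprema, since the variance of $X_t$ is at most $v$ on $[0,T]$. Therefore
$$x_-\big(N(m,v)\big)=m\e^T-\int_0^T\e^t\lambda(t)\,\ud t .$$

\subsection{Stopping under incomplete information}
Let $X_t=Zt+W_t$, where $Z$ is unobserved, bounded, non-constant and independent of $W$, with prior law $\pi$. In its own filtration, $X$ is a diffusion with unit diffusion coefficient and drift
$$f(t,y)=\frac{\int z\,\e^{zy-z^2t/2}\,\pi(\ud z)}{\int\e^{zy-z^2t/2}\,\pi(\ud z)};$$
see \cite[Section 7.3]{Mil}. The function $f$ is bounded, and $\partial_yf$ is the posterior variance of $Z$. So Assumption \ref{ass:standing} holds with constant $K$, and \eqref{eq:sup} holds for every $T$. If $Z_1,Z_2$ are independent draws from the posterior, then
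$$\partial_tf=-\tfrac14\,\bE\big[(Z_1-Z_2)^2(Z_1+Z_2)\big].$$
The drift is therefore strictly decreasing if any two distinct points of the support of $\pi$ have a positive sum. This covers the priors as above that are carried by $[0,\infty)$, and the two-point priors of \cite{Mil} whose atoms have a positive sum. For these priors, an observer who attains the maximum of a strictly monotone law-invariant criterion by a deadline $T$ must stop at the first entry into a region that grows in time. Conversely, every first entry time of this kind is optimal for some utility.

\end{document}
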